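# Event-Triggered Training of Homogeneous Deep Networks with Doubly Logarithmic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which classifier distributed event-triggered SGD learns, and how little communication suffices to learn it. We consider cross-entropy training of a homogeneous semialgebraic network, such as a bias-free deep ReLU network, with small step-sizes and sampling in epochs. The connected graph and the split of the data are arbitrary. We assume that centralized gradient flow from the average initialization fits the training data.

We prove that, under the DETSGRAD algorithm of George and Gurram, all agents converge in direction to one KKT point of the maximum-margin problem for the pooled data. A variant with a relative threshold $\sigma$ and a dead zone on each link makes only $O(\sigma^{-1}\log\log T)$ broadcasts in $T$ iterations. For small fixed $\sigma$, it ends near the KKT set and loses arbitrarily little of the centralized margin. A slowly decaying threshold gives exact convergence in direction with $(\log\log T)^{O(1)}$ broadcasts, where the exponent depends on the network and data.

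The first bound is tight when each agent holds one class and the last layer acts on non-negative features. In that case, constant-step local SGD with any average-preserving mixing needs $\Omega(\sigma^{-1}\log\log T)$ mixing steps to keep a positive normalized margin and relative disagreement below $\sigma$.

## I. Introduction

When training data are spread over many devices, it is often undesirable to collect them or to depend on a server. In fully distributed learning, each agent trains its own model and exchanges parameters with its neighbors. Event-triggering reduces this exchange: an agent transmits only when its model has moved far enough from the last transmitted copy.

George and Gurram [1] proposed such an algorithm, DETSGRAD, and proved mean-square convergence of the gradient to zero for smooth objectives. Their experiments showed more. Ten agents, each given the images of a single digit, all learned to recognize every digit about as well as a centrally trained network. Broadcasts also became less frequent as training went on.

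A bound on gradients explains neither observation. Deep ReLU networks are not smooth. Moreover, the gradient of the cross-entropy loss vanishes along every ray of parameters that separates the data, so a small gradient does not identify the classifier. Here we analyze the direction of the parameters, which does determine the classifier of a homogeneous network. We show that it satisfies the same optimality conditions as in centralized training. We also show that communication need only grow like the logarithm of the parameter norm, which is doubly logarithmic in time.

## II. Related work

### A. Event-triggered SGD

Drift-triggered model averaging was applied to deep learning in [2]. The non-convex analyses of DETSGRAD [1], SPARQ-SGD [3] and event-triggered gossip [4] assume Lipschitz gradients and bound gradient norms. Relative thresholds [5] and dead zones in consensus [6] are established devices in control, and we use both.

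### B. Implicit bias of centralized training

For linear classifiers, gradient descent and SGD converge in direction to the maximum-margin separator [7], [8]. For homogeneous networks, Lyu and Li [9] showed that, once the data are fitted, limit directions are KKT points of the margin problem. They treat gradient flow, and gradient descent on smooth networks. Ji and Telgarsky [10] proved that the direction of gradient flow converges. Extensions to nearly homogeneous networks, with smoothness in discrete time, appear in [11].

Closest to our analysis, Schechtman and Schreuder [12] interpret normalized SGD on nonsmooth homogeneous networks as a perturbed ascent of the margin. On the event that the margin stays positive, they obtain convergence to the set of critical directions. We adopt their viewpoint.

### C. Distributed training on separable data

Decentralized and local gradient methods on separable data are studied in [13]–[15], including implicit bias in [14]. Those results concern linear models.

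### D. Nonsmooth semialgebraic optimization

We model backpropagation by the conservative fields of Bolte and Pauwels [16], and use stratification and the Kurdyka–Łojasiewicz inequality [17]–[19]. Lai and Song [20] follow subgradient sequences through nested neighborhoods of strata. Lemma S1 uses this idea for perturbed curves and has its own proof.

### E. Contribution

Under Assumptions 1–4 below, we make three contributions.

1. We prove that DETSGRAD converges in direction to a single KKT point for the pooled data. To our knowledge, convergence to a single direction for discrete-time training of general homogeneous ReLU networks is new even for one agent.
2. We give a fully distributed variant whose number of broadcasts is doubly logarithmic in the number of iterations.
3. We prove a matching lower bound on mixing steps for single-class agents. It holds for every data set and every network whose last layer acts on non-negative features.

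### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb S$ for the unit sphere of $\mathbb R^d$. The graph has $n$ nodes, neighbor sets $\mathcal N_i$ and Laplacian $\mathcal L$. Its smallest non-zero and largest Laplacian eigenvalues are $\lambda_2$ and $\lambda_{\max}$. Boldface denotes vectors stacked over the agents.

## III. Distributed machine learning

Agent $i$ holds $m_i\ge1$ labeled samples $(x_a,y_a)$. A network with parameters $w\in\mathbb R^d$ outputs a score $h_y(x;w)$ for each of at least two classes $y$. For each pair $p=(a,y)$ with $y\ne y_a$, define

$$q_p(w)=h_{y_a}(x_a;w)-h_y(x_a;w).$$

The cross-entropy loss of sample $a$ and the softmax weight of $p$ are

$$\ell_a=\log\Big(1+\sum_{y\ne y_a}e^{-q_{(a,y)}}\Big),\qquad \pi_p=e^{-q_p-\ell_a}.$$

Let $i(a)$ or $i(p)$ denote the agent holding the sample. The pooled risk is $f=\sum_a\ell_a/m_{i(a)}$.

A set-valued map $D$ is a *conservative field* for $q$ [16] if it is locally bounded, has a closed graph and non-empty values, and satisfies the following chain rule. Along every absolutely continuous curve, for almost every $t$, we have $\frac{d}{dt}q(w(t))=\langle G,\dot w(t)\rangle$ for all $G\in D(w(t))$.

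**Assumption 1.** Each $q_p$ is locally Lipschitz and semialgebraic, and has a semialgebraic conservative field $D_p$ with convex values. For some integer $L\ge1$ and all $r>0$,

$$q_p(rw)=r^Lq_p(w),\qquad D_p(rw)=r^{L-1}D_p(w).$$

This covers bias-free networks with $L$ dense or convolutional layers, ReLU or leaky ReLU activations, and max or average pooling. One may take $D_p$ to be the Clarke subdifferential, or the convex hull of all possible outputs of backpropagation [16]. The chain rule along rays gives Euler's identity

$$\langle G,w\rangle=Lq_p(w),\qquad G\in D_p(w).\tag{1}$$

The *normalized margin* of $z\in\mathbb S$ is $\gamma(z)=\min_pq_p(z)$, where the minimum is over the data of all agents. Let

$$\mathcal K=\Big\{z\in\mathbb S:\ \gamma(z)>0,\ \ L\gamma(z)z\in\operatorname{conv}\bigcup_{p:\,q_p(z)=\gamma(z)}D_p(z)\Big\}.$$

These are the directions of the KKT points, relative to the fields $D_p$, of the pooled problem

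$$\min_w\ \tfrac12\|w\|^2\quad\text{subject to}\quad q_p(w)\ge1\ \text{ for all }p.$$

The agents may start from different points $w_i(0)$, with average $\bar w(0)$. Our benchmark is the centralized gradient flow

$$\dot w\in\frac1n\sum_p\frac{\pi_p(w)}{m_{i(p)}}D_p(w),\qquad w(0)=\bar w(0).\tag{2}$$

Along it, $\frac{d}{dt}f=-n\|\dot w\|^2$, so solutions are uniformly bounded on bounded time intervals. They therefore exist for all time and form a compact set under locally uniform convergence [21].

**Assumption 2.** Every solution of (2) reaches a point where $f<(\log2)/m$, with $m=\max_im_i$.

This is the fitting condition of [9]. It holds if $\bar w(0)$ already satisfies the inequality. For linear classifiers on separable data, it holds from every initialization by convexity.

**Lemma 1.** *Under Assumptions 1–2, every solution of (2) satisfies $\|w(t)\|\to\infty$, and*

$$\gamma_c:=\inf_{\text{solutions}}\ \liminf_{t\to\infty}\gamma\big(w(t)/\|w(t)\|\big)>0.$$

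*Proof.* We adapt the argument of [9]. Put $F=mf$, so that $\ell_a\le F$. By compactness and monotonicity of $F$, there is a time at which all solutions have $F$ below a common constant smaller than $\log2$. From then on, $Q=-\log(e^F-1)$ satisfies $0<Q\le\min_pq_p$.

Let $\psi(\ell)=-(1-e^{-\ell})\log(e^\ell-1)$. The ratio $\psi(\ell)/\ell$ decreases on $(0,\log2)$, so

$$\nu:=\sum_p\frac{m}{m_{i(p)}}\pi_pq_p\ \ge\ \sum_a\frac m{m_{i(a)}}\psi(\ell_a)\ \ge\ \psi(F)=(1-e^{-F})Q.$$

For $\rho=\|w\|$, identity (1) gives $\rho\dot\rho=L\nu/(nm)$. Hence

$$\dot Q=\frac{nm\|\dot w\|^2}{1-e^{-F}}\ge\frac{nm\dot\rho^2}{1-e^{-F}}\ge LQ\,\frac{\dot\rho}{\rho}.$$

Thus $Q/\rho^L$, which is a lower bound on the normalized margin, is non-decreasing. If $\rho$ were bounded, then $\nu$ would be bounded away from zero, contradicting the formula for $\rho\dot\rho$. ∎

## IV. Distributed event-triggered SGD

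All algorithms in this paper have the form

$$w_i(k+1)=w_i(k)+r_i(k)-\alpha_kg_i(k),\qquad\sum_ir_i(k)=0.\tag{3}$$

Iteration $k$ is a *mixing step* if $\mathbf r(k)\neq0$. For a mini-batch $\mathcal B_i(k)$ of size $b_i$, the stochastic gradient is

$$g_i(k)=-\frac1{b_i}\sum_{p=(a,y):\,a\in\mathcal B_i(k)}\pi_p(w_i(k))\,G_p,\qquad G_p\in D_p(w_i(k)).$$

**Assumption 3.** The graph is undirected and connected.

**Assumption 4.** Each $b_i$ divides $m_i$. Each agent uses every one of its samples once per epoch, in any order. The step-sizes satisfy $\alpha_0\le1$, $\alpha_k/2\le\alpha_{k+1}\le\alpha_k$ and $\sum_k\alpha_k=\infty$.

Our results hold for every such order, and so for every realization of random reshuffling. Define

$$t_k=\sum_{l<k}\alpha_l,\qquad \Lambda_k=\log\log(t_k+e^e).$$

Then $\Lambda_T=O(\log\log T)$, and $\Lambda_T\sim\log\log T$ for constant steps.

Let $\hat w_i$ be the last broadcast of agent $i$. All agents broadcast at $k=0$.

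**DETSGRAD** [1]. Agent $i$ broadcasts when $\|w_i-\hat w_i\|_1\ge\upsilon_0\alpha_k$, and

$$r_i(k)=-\beta_k\sum_{j\in\mathcal N_i}(\hat w_i-\hat w_j),\qquad\alpha_k=\frac{\alpha_0}{(k+1)^{\delta_2}},\qquad\beta_k=\frac{\beta_0}{(k+1)^{\delta_1}}.\tag{4}$$

We allow $\upsilon_0\ge0$, any $\beta_0>0$ with $\beta_0\lambda_{\max}<1$, and $0\le\delta_1\le\delta_2\le1$. This includes the exponents of [1], as well as ordinary decentralized SGD with constant steps.

In (4), old differences $\hat w_i-\hat w_j$ are applied at every iteration. They can cause broadcasts even after the gradients have become negligible. The following variant ignores small differences.

**Dead-zone DETSGRAD.** Fix $\beta>0$ with $\beta\lambda_{\max}\le1/2$, and a positive non-increasing sequence $\sigma_k$. Write $\tau_i=\sigma_k(1+\|\hat w_i\|)$, always evaluated at the current $\hat w_i$. At iteration $k$, agent $i$ does the following.

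1. If $\|w_i-\hat w_i\|>\tau_i$, it broadcasts $w_i$ and sets $\hat w_i=w_i$.
2. After receiving any broadcasts, it calls the link to $j\in\mathcal N_i$ *active* if $\|\hat w_i-\hat w_j\|>2(\tau_i+\tau_j)$.
3. It applies (3) with

$$r_i(k)=-\beta\sum_{j:\ (i,j)\text{ active}}(\hat w_i-\hat w_j).\tag{5}$$

Both ends of a link evaluate the same test on stored values, so no further messages are needed.

## V. Convergence analysis

Let $\bar w(k)$ be the average of the agents' parameters. Put

$$\rho_k=\|\bar w(k)\|,\quad E_k=\Big(\sum_i\|w_i(k)-\bar w(k)\|^2\Big)^{1/2},\quad\Delta_k=\frac{E_k}{\rho_k},\quad u_i(k)=\frac{w_i(k)}{\|w_i(k)\|}.$$

Let $N(T)$ and $M(T)$ count the broadcasts and the mixing steps before iteration $T$.

The proofs do not require $E_k\to0$. Disagreement may distort the softmax weights by unbounded factors, but it distorts the margin only by $O(\Delta_k)$. We therefore use the margin as a Lyapunov function. Theorem 1 identifies the limit of DETSGRAD. Theorem 2 counts the broadcasts of the dead-zone variant, and Theorem 3 gives its exact convergence. The proofs are in the supplementary material.

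**Theorem 1.** *Consider DETSGRAD (4) under Assumptions 1–4, and let $\eta>0$. If $\alpha_0$ is sufficiently small, there is $z\in\mathcal K$ with $\gamma(z)\ge\gamma_c-\eta$ such that, for every agent,*

$$u_i(k)\to z,\qquad f(w_i(k))\le t_k^{-1+o(1)}.$$

*Suppose also that all solutions of (2) converge in direction to the same local maximizer $z^*$ of $\gamma$, which need not be isolated. Then, for sufficiently small $\alpha_0$, we also have $\|z-z^*\|\le\eta$.*

**Theorem 2.** *Consider dead-zone DETSGRAD under Assumptions 1–4, and let $\eta>0$. The following hold if $\alpha_0$ and $\sigma_0$ are sufficiently small.*

*(a) There is a constant $C$, independent of $T$, the sequences $\alpha_k,\sigma_k$ and the sampling order, such that*

$$N(T)+M(T)\le C\,\frac{\Lambda_T}{\sigma_T}\quad\text{for all }T,\qquad\limsup_k\Delta_k\le C\lim_k\sigma_k.$$

*(b) For every agent and all large $k$,*

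$$\gamma(u_i(k))\ge\gamma_c-\eta,\qquad\operatorname{dist}(u_i(k),\mathcal K)\le\eta,\qquad f(w_i(k))\le t_k^{-1+\eta}.$$

*(c) If $\sigma_k\to0$, however slowly, then $\operatorname{dist}(u_i(k),\mathcal K)\to0$ and $f(w_i(k))\le t_k^{-1+o(1)}$.*

**Theorem 3.** *Under Assumptions 1–4, there is an exponent $K$, depending only on the network and the data, with the following property. For every $\eta>0$ there is $\bar\sigma>0$ such that dead-zone DETSGRAD with $\sigma_k\le\bar\sigma\Lambda_k^{-K}$ and sufficiently small $\alpha_0$ satisfies all conclusions of Theorem 1.*

The choice $\sigma_k=\bar\sigma\Lambda_k^{-K}$ costs $O((\log\log T)^{K+1})$ broadcasts. If $K$ is unknown, one can take $\sigma_k=\sigma_0e^{1-\sqrt{\Lambda_k}}$ with $\sigma_0$ small, at a cost of $(\log T)^{o(1)}$ broadcasts.

## VI. Application to distributed supervised learning

We now consider the data split in the non-i.i.d. experiment of [1].

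**Assumption 5.** Each agent holds samples of only one class, and every class is held by some agent. The network is $h(x;w)=W\phi(x;\theta)$, where $w=(W,\theta)$ and the features $\phi$ are entrywise non-negative on the data. The $W$-component of each $D_p$ is the ordinary partial derivative.

The condition on the network holds whenever a linear output layer follows a ReLU layer. A bias-free ReLU version of LeNet-5 is an example.

**Theorem 4.** *Let Assumptions 1, 4 and 5 hold, and fix $\gamma_0>0$. There is $c>0$ with the following property. Consider any run of (3), with the terms $r_i(k)$ chosen in any way, in which every agent satisfies $\|w_i(k)\|\to\infty$ and $\liminf_k\gamma(u_i(k))>\gamma_0$.*

*(a) If $\|\mathbf w(k)+\mathbf r(k)\|\le\|\mathbf w(k)\|$ for all $k$, then $M(T)\ge c\Lambda_T$ for all large $T$.*

*(b) If $\limsup_k\Delta_k<\sigma\le c$, then $M(T)\ge c\Lambda_T/\sigma$ for all large $T$.*

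The condition in (a) holds for model averaging, for doubly stochastic gossip and for (5). The times of the mixing steps may depend on all the data and iterates.

Under Assumptions 1–5 and with small constant step-sizes, Theorems 2 and 4 give matching orders for these schemes.

| Requirement on the agents | Mixing steps in $T$ iterations |
|---|---|
| Normalized margin on all classes bounded away from zero | $\Theta(\log\log T)$ |
| In addition, relative disagreement eventually below a small $\sigma$ | $\Theta(\sigma^{-1}\log\log T)$ |
| In addition, relative disagreement tending to zero | $\log\log T$ times a factor that must diverge, but may do so arbitrarily slowly |

For a linear classifier on separable data, the margin problem is strictly convex and $\mathcal K$ is a single point. Theorem 2(c) then says that every agent converges in direction to the centralized hard-margin classifier, although it sees only one class.

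## VII. Conclusion

When centralized gradient flow fits the data with a homogeneous semialgebraic network, event-triggered SGD with small steps and thresholds inherits its margin-maximizing bias, for any split of the data. A dead zone reduces the number of broadcasts to order $\sigma^{-1}\log\log T$. For single-class agents, this order of mixing steps is necessary.

The results have several limits. The constants include the cost of first fitting the data and are not explicit, and $K$ may be very large. We have not treated hidden-layer biases or sampling with replacement. The lower bound counts mixing steps, so it does not bound the messages of methods that keep applying stored corrections between transmissions.

---

# Supplementary Material

The positive constants $c,C$ may change from line to line. They depend only on the network, data, graph, fixed algorithm parameters and the margin level $\gamma_0$ in use.

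## S1. Useful lemmas

Let $\Gamma$ be the largest norm of an element of any $D_p(z)$ with $z\in\mathbb S$. For $\varepsilon\ge0$ and $z\in\mathbb S$, define

$$\Phi_\varepsilon(z)=\operatorname{conv}\big\{G-Lq_p(z')z':\ z'\in\mathbb S,\ \|z'-z\|\le\varepsilon,\ q_p(z')\le\gamma(z')+\varepsilon,\ G\in D_p(z')\big\}.$$

By (1), $G-Lq_p(z')z'$ is the projection of $G$ orthogonal to $z'$. The sets $\Phi_\varepsilon(z)$ are non-empty and bounded by $\Gamma$, and their graph in $(\varepsilon,z)$ is closed. They satisfy $\Phi_\varepsilon(z')\subseteq\Phi_{\varepsilon+\|z-z'\|}(z)$. Also, $z\in\mathcal K$ exactly when $\gamma(z)>0$ and $0\in\Phi_0(z)$.

A $\Gamma$-Lipschitz curve $u$ in $\mathbb S$ is an *$\varepsilon$-curve* if, on every interval $J$ of length at most one,

$$e(J):=\int_J\operatorname{dist}\big(\dot u,\Phi_\varepsilon(u)\big)\,ds\le\varepsilon.$$

We use three known facts.

**(G1) Stratification** [16], [17]. The sphere has a finite partition into semialgebraic $C^2$ manifolds, called strata. The closure of a stratum adds only strata of lower dimension. On each stratum, the set $\{p:q_p=\gamma\}$ is constant and every $q_p$ is $C^2$. The projection of $D_p(z)$ on the tangent space is the gradient of $q_p$ along the stratum.

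Let $P_z$ be this projection, and let $v(z)$ be the gradient of $\gamma$ along the stratum of $z$. It follows that $P_z\Phi_0(z)=\{v(z)\}$.

**(G2) Łojasiewicz inequality** [18], [19]. For every $\gamma^*\in\mathbb R$ there are $\mu\in(1/2,1)$ and $C$ such that $|\gamma(z)-\gamma^*|\le C\|v(z)\|^{2\mu}$ whenever $\gamma(z)$ is sufficiently close to $\gamma^*$.

**(G3) Polynomial growth** [17]. A positive semialgebraic function of $r\in(0,1)$ exceeds some fixed power of $r$ for all small $r$.

**Lemma S1.** *There is $\kappa\in(0,1)$ such that the following holds for all small $\varepsilon$. If $u$ is an $\varepsilon$-curve on a compact interval of length at most one, there is a step function $z(\cdot)$ with values in $\mathbb S$ such that $\|z(s)-u(s)\|\le\varepsilon^\kappa$ and, for all $s<s'$,*

$$\Big\|u(s')-u(s)-\int_s^{s'}v(z)\Big\|+\Big|\gamma(u(s'))-\gamma(u(s))-\int_s^{s'}\|v(z)\|^2\Big|\le\varepsilon^\kappa.\tag{S1}$$

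*Proof.* Let $X_j$ be the union of the strata of dimension at most $j$. It is closed, with $X_{-1}=\emptyset$ and $X_{d-1}=\mathbb S$.

*Step 1: uniform flatness.* For every $r\in(0,1)$ there is $\delta>0$ such that, for all $j$ and all $z\in X_j$ with $\operatorname{dist}(z,X_{j-1})\ge r$,

$$\|P_z\xi-v(z)\|\le r\quad\text{for all }\xi\in\Phi_\delta(z),\tag{S2}$$

and, for all $z'\in X_j$ with $\|z'-z\|\le\delta$,

$$\|(I-P_z)(z'-z)\|+|\gamma(z')-\gamma(z)-\langle v(z),z'-z\rangle|\le r\|z'-z\|.\tag{S3}$$

Indeed, these points $z$ form a compact subset of the $C^2$ manifold $X_j\setminus X_{j-1}$, on which $P_z$ and $v(z)$ are continuous. The closed graph of $\Phi$ and (G1) give (S2). Taylor's theorem gives (S3).

The supremum of the valid $\delta\le1$ is a semialgebraic function of $r$. By (G3), there is an integer $K_1\ge1$ such that $\delta=r^{K_1}$ is valid for all small $r$.

*Step 2: scales.* Set

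$$r_{-1}=\zeta:=\varepsilon^{1/(2K_1+2)^d},\qquad l_j=r_{j-1}^{K_1+1},\qquad r_j=l_j^2\qquad(0\le j\le d-1).$$

Then $r_{d-1}=\varepsilon$ and $r_j/l_j\le\zeta$.

A *piece* is an interval $[s,s']$ of length at most $\zeta$, together with a point $z\in\mathbb S$ within $\zeta$ of $u(s)$. Its *error* is the left side of (S1) with this constant $z$.

We prove the following claim by downward induction on $j$. If $\operatorname{dist}(u,X_{j-1})\ge r_{j-1}$ throughout a compact interval $J$, then $J$ splits into finitely many pieces whose total error is at most

$$C\big(\zeta|J|+r_j+e(J)\big).\tag{S4}$$

*Step 3: induction.* Cut $J$ into at most $|J|/l_j+1$ windows of length at most $l_j$. In each window, let $s$ and $s'$ be the first and last times at which $\operatorname{dist}(u,X_j)\le r_j$, if there are any. Choose $z,z'\in X_j$ within $r_j$ of $u(s)$ and $u(s')$. We make all of $[s,s']$ one piece with point $z$, however often the curve leaves and returns in between.

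We have $\operatorname{dist}(z,X_{j-1})\ge r:=r_{j-1}/2$, and $\Gamma l_j+2r_j+\varepsilon\le r^{K_1}$ for small $\varepsilon$. Thus (S2) applies to every element of $\Phi_\varepsilon(u)$ on $[s,s']$, and (S3) applies to $z'$.

Integrating (S2) shows that $P_z(u(s')-u(s))$ differs from $(s'-s)v(z)$ by at most $r(s'-s)+e([s,s'])$. Inequality (S3) controls the normal component and the change of $\gamma$, up to $O(r_j)$ from the endpoints. The error of the piece is therefore at most

$$C\big(\zeta(s'-s)+r_j+e([s,s'])\big).$$

If $j=d-1$, the piece fills the window. Otherwise at most two intervals remain. On them $\operatorname{dist}(u,X_j)\ge r_j$, so the induction hypothesis applies. The additive terms $r_j$ and $r_{j+1}$, summed over all windows, contribute at most $C(|J|/l_j+1)r_j\le C(\zeta|J|+r_j)$. This proves (S4).

For $j=0$ the hypothesis of the claim is vacuous, so the total error is $O(\zeta)$. Incomplete pieces at the ends of an arbitrary subinterval add $O(\zeta)$. Any positive $\kappa<(2K_1+2)^{-d}$ now works. ∎

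**Lemma S2.** *Let $\eta>0$ and $K=3/\kappa$.*

*(a) For small $\varepsilon$, every $\varepsilon$-curve satisfies $\gamma(u(s'))\ge\gamma(u(s))-\eta$ whenever $s<s'$.*

*(b) For small $\varepsilon$, every $\varepsilon$-curve on a half-line eventually stays within $\eta$ of $\{z:0\in\Phi_0(z)\}$.*

*(c) Suppose that $u$ is a $\delta j^{-K}$-curve on $[j,\infty)$ for every integer $j\ge1$. For small $\delta$, the curve converges. If $z^*$ is a local maximizer of $\gamma$, then for small $\delta$ the condition $\|u(1)-z^*\|\le\delta$ implies $\|u(s)-z^*\|\le\eta$ for all $s$.*

*Proof.* (a) Cover the range of $\gamma$ by finitely many neighborhoods from (G2), and let $V$ be the set of their centers. Then $\|v\|$ is bounded away from zero wherever $\gamma$ is bounded away from $V$.

Put $\eta'=\eta/(3|V|+3)$. Every interval of length $\eta$ contains one of length $\eta'$ at distance at least $\eta'$ from $V$. A drop of more than $\eta$ would therefore include a time interval on which $\gamma(u)$ falls by $\eta'$ while staying $\eta'$ away from $V$. By Lemma S1, each full unit of this time raises $\gamma(u)$ by at least $c(\eta)-\varepsilon^\kappa>0$. The remainder lowers it by at most $\varepsilon^\kappa<\eta'$, a contradiction.

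(b) Apply (a) with a small tolerance $\eta''$. For large $s$, the oscillation of $\gamma(u)$ on $[s,s+1]$ is at most $2\eta''$. By (S1) and Cauchy–Schwarz, $u$ stays within $\zeta=(2\eta''+\varepsilon^\kappa)^{1/2}+\varepsilon^\kappa$ of $u(s)$ on that interval. Averaging $\dot u$ and using convexity gives

$$\operatorname{dist}\big(0,\Phi_{\varepsilon+\zeta}(u(s))\big)\le\varepsilon+\zeta.$$

Compactness and the closed graph give the claim when $\eta''$ and $\varepsilon$ are small.

(c) Applying (a) to tails shows that $\gamma(u(s))$ has a limit $\gamma^*$. Apply Lemma S1 on each $[j,j+1]$, with error $\delta^\kappa j^{-3}$, and put

$$a_j=\gamma^*-\gamma(u(j)),\qquad Q_j=\int_j^{j+1}\|v(z)\|^2,\qquad R_j=\sum_{l\ge j}Q_l.$$

Summing (S1) gives $R_j\le a_j+C\delta^\kappa j^{-2}$. At some time in $[j,j+1]$ we have $\|v(z)\|^2\le Q_j$. Using (G2) at that time, together with (S1), gives $a_j\le CQ_j^\mu+Cj^{-3}$ for large $j$. Hence

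$$R_j\le C(R_j-R_{j+1})^\mu+Cj^{-2}.\tag{S5}$$

Choose $\nu\in(1,2)$ with $\mu(\nu+1)\ge\nu$, which is possible because $\mu>1/2$. We claim that $R_j\le Aj^{-\nu}$ for a large constant $A$. If the bound held at $j$ and failed at $j+1$, then $R_j-R_{j+1}\le A\nu j^{-\nu-1}$. Inequality (S5) would give

$$A(j+1)^{-\nu}<R_j\le C(A^\mu+1)j^{-\nu},$$

which is false for large $A$.

Cauchy–Schwarz on dyadic blocks now yields

$$\sum_j\sqrt{Q_j}\le\sum_{l\ge0}\big(2^l\min\{R_1,A2^{-l\nu}\}\big)^{1/2}<\infty.\tag{S6}$$

On $[j,j+1]$ the curve stays within $\sqrt{Q_j}+\delta^\kappa j^{-3}$ of $u(j)$. It therefore converges.

For the last claim, take $\gamma^*=\gamma(z^*)$. Shrink $\eta$ so that both $\gamma\le\gamma^*$ and (G2) hold within $2\eta$ of $z^*$. Suppose that $u$ first reaches distance $\eta$ from $z^*$ at time $s_e$. Truncate the sums $R_j$ to $l<\lfloor s_e\rfloor$.

Since $a_{\lfloor s_e\rfloor}\ge0$, inequality (S5) holds for all $j\ge1$, with constants independent of $\delta$. Thus $A$ is independent of $\delta$. Also, (S1) gives $\int_1^{s_e}\|v(z)\|^2\le C\delta^\kappa$, which bounds both $R_1$ and the contribution of the last incomplete interval. By (S6) and dominated convergence, the resulting bound on $\|u(s_e)-u(1)\|$ tends to zero with $\delta$. This is a contradiction for small $\delta$. ∎

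We next relate the iterates to $\varepsilon$-curves. Write $\bar u_k=\bar w(k)/\rho_k$. For each pair $p$ used at iteration $k$, with $i=i(p)$, set

$$\omega_{k,p}=\frac{\alpha_k\,\pi_p(w_i(k))\,\|w_i(k)\|^{L-1}}{n\,b_i\,\rho_k},\qquad\omega_k=\sum_p\omega_{k,p}.$$

Mixing preserves the average, so homogeneity gives

$$\bar w(k+1)=\bar w(k)+\rho_k\sum_p\omega_{k,p}G_{k,p},\qquad G_{k,p}\in D_p(u_i(k)).\tag{S7}$$

Define a clock by $s_{k+1}=s_k+\omega_k$. Interpolate $\bar w$ linearly in this clock, and let $u(s)$ be its direction.

**Lemma S3.** *For every $\gamma_0>0$ there is $\varepsilon_0>0$ such that the following holds for any scheme (3). Let $\varepsilon\le\varepsilon_0$, and suppose that*

$$\gamma(\bar u_k)\ge\gamma_0,\qquad\Delta_k\le\varepsilon,\qquad\rho_k\ge\varepsilon^{-2}\qquad(k_1\le k<k_2).\tag{S8}$$

*Then, for these $k$,*

$$1+c\omega_k\le\frac{\rho_{k+1}}{\rho_k}\le1+C\omega_k,\qquad e^{-C\rho_k^L}\le\frac{\omega_k}{\alpha_k}\le e^{-c\rho_k^L},\qquad\alpha_k\|\mathbf g(k)\|\le C\rho_k\omega_k.\tag{S9}$$

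*Moreover, $u$ is a $C\varepsilon$-curve on $[s_{k_1},s_{k_2}]$.*

*Proof.* We have $\|u_i(k)-\bar u_k\|\le2\varepsilon$. By (1), $\langle\bar u_k,G_{k,p}\rangle\ge\gamma_0/2$, which with (S7) gives the first bound. Every $q_p(w_i(k))$ lies in $[c\rho_k^L,C\rho_k^L]$, and so $ce^{-q_p}\le\pi_p\le e^{-q_p}$. This gives the second bound. The third follows from $\|G_{k,p}\|\le\Gamma$. In particular, $\omega_k\le\varepsilon$.

The curve is $\Gamma$-Lipschitz. On $(s_k,s_{k+1})$, differentiation and (1) give

$$\dot u=\sum_p\frac{\omega_{k,p}}{\omega_k}\big(G_{k,p}-Lq_p(u_i(k))u_i(k)\big)+O(\varepsilon).\tag{S10}$$

Divide the iterations into blocks of length $2m$. Each complete block uses every sample. In a block beginning at $k$, all parameters $w_i(l)$ lie within $C\varepsilon\rho_k$ of $\bar w(k)$. Hence

$$q_p(w_i(l))=\rho_k^L\big(q_p(\bar u_k)+O(\varepsilon)\big).\tag{S11}$$

Call $p$ *slack* if $q_p(\bar u_k)>\gamma(\bar u_k)+C_1\varepsilon$, where $C_1$ is a large constant. The vectors in (S10) that come from the other pairs belong to $\Phi_{C\varepsilon}(u(s))$.

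The block also uses a pair that attains $\gamma(\bar u_k)$. By (S11) and Assumption 4, the weight of each slack pair is at most $Ce^{-\varepsilon\rho_k^L}\le Ce^{-1/\varepsilon}\le C\varepsilon$ times the weight of that pair. So the integral of $\operatorname{dist}(\dot u,\Phi_{C\varepsilon}(u))$ over the block is at most $C\varepsilon$ times its duration. Incomplete blocks at the ends of an interval last $O(\varepsilon)$ and contribute $O(\varepsilon)$. ∎

**Lemma S4.** *DETSGRAD satisfies*

$$E_{k+1}\le(1-\lambda_2\beta_k)E_k+\alpha_k\big(C+\|\mathbf g(k)\|\big).\tag{S12}$$

*For the dead-zone variant, let $A_k^2$ be the sum of $\|\hat w_i-\hat w_j\|^2$ over the active links. If $\sigma_0$ is small, then $\|\mathbf r(k)\|\le CA_k$, mixing does not increase $\|\mathbf w\|$, and*

$$E_{k+1}\le E_k-cA_k+\alpha_k\|\mathbf g(k)\|,\tag{S13}$$

$$E_{k+1}\le(1-c)E_k+C\sigma_k(1+\rho_k)+\alpha_k\|\mathbf g(k)\|.\tag{S14}$$

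*At a mixing step, $A_k\ge c\sigma_k(1+\rho_k)$.*

*Proof.* For one agent $E_k=0$, so assume $n\ge2$. Inequality (S12) follows, as in [1], from the contraction of $I-\beta_k\mathcal L$ on disagreements and the bound $\|w_i-\hat w_i\|\le\upsilon_0\alpha_k$.

For the variant, $\|w_i-\hat w_i\|\le\tau_i$ after the broadcasts. On an active link,

$$\langle w_i-w_j,\hat w_i-\hat w_j\rangle\ge\tfrac12\|\hat w_i-\hat w_j\|^2.$$

The Laplacian of the active links is dominated by $\mathcal L$, so $\|\mathbf r(k)\|^2\le\beta^2\lambda_{\max}A_k^2$. The disagreement $E'$ after mixing therefore satisfies

$$E'^2\le E_k^2-\tfrac12\beta A_k^2.\tag{S15}$$

The average is unchanged, so $\|\mathbf w\|$ does not increase.

On an inactive link, $\|w_i-w_j\|\le3(\tau_i+\tau_j)$, and $\tau_i\le2\tau_j$ if $\sigma_0\le1/6$. If no link is active, it follows that $E_k\le C\sigma_k(1+\rho_k+E_k)$. Thus $E_k\le C\sigma_k(1+\rho_k)$, and (S13)–(S14) hold.

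Otherwise, every node is joined by a possibly empty path of inactive links to an end of an active link. Hence $\max_i\tau_i\le CA_k$. This gives both $E_k\le CA_k$ and $\sigma_k(1+\rho_k)\le CA_k$. Now (S15) yields $E'\le E_k-cA_k\le(1-c')E_k$. ∎

**Lemma S5.** *Let $O\subseteq\mathbb R^d$ be open, and suppose that every solution of (2) visits $O$ after time $1$. There is $C_O$ such that the following holds for both algorithms when $\alpha_0$, and $\sigma_0$ for the variant, are small. For some $k_1$,*

$$\bar w(k_1)\in O,\qquad E_{k_1}\le1,\qquad t_{k_1}\le C_O,\qquad\max_{k\le k_1}\|\mathbf w(k)\|\le C_O.$$

*Proof.* By compactness, there is $\bar t$ such that every solution visits $O$ during $(1,\bar t)$. Let $\bar R$ bound all solutions on $[0,\bar t]$.

Take any sequence of runs with $\alpha_0,\sigma_0\to0$. Stop each run at time $\bar t$, or earlier if $\rho_k>\bar R+1$ or $E_k>E_0+1$. Before stopping, the gradients are uniformly bounded. By (S14), or by (S12) and $\alpha_k/\beta_k\le\alpha_0/\beta_0$, we have $E_k\le E_0+o(1)$. The same inequalities give $E_k=o(1)$ uniformly once $t_k$ exceeds any fixed positive number.

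The averages, interpolated in the time $t_k$, are equi-Lipschitz. A subsequence therefore converges uniformly to a curve $w(t)$.

Fix $\zeta>0$, a time $t>0$ before the limiting stopping time, and a sufficiently short interval $[t,t+h]$. Far along the subsequence, each vector $\pi_pG_p$ used in this interval lies within $\zeta$ of the convex set $\pi_p(w(t))D_p(w(t))$. Each sample of agent $i$ receives total weight $\sum\alpha_k/b_i=h/m_i+O(\alpha_0)$, because it is used once per epoch and the steps are monotone. Thus $(w(t+h)-w(t))/h$ is within $O(\zeta)$ of the right side of (2). It follows that $w$ solves (2).

Consequently, far along the subsequence, the runs do not stop early and they visit $O$ with $E_k\le1$. Since the sequence of runs was arbitrary, the lemma follows. ∎

## S2. Proof of Theorems 1 and 3

We may assume that $\eta$ is small. Put $\gamma_0=\gamma_c/2$. We choose, in this order, a small $\varepsilon$, a large $R\ge\varepsilon^{-2}$, and small $\alpha_0$ and $\sigma_0$ (or $\bar\sigma$). Constants $C_R$ may also depend on $\eta$, $R$ and the initialization. Steps 1–3 do not use any decay of $\sigma_k$.

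*Step 1: the margin persists.* By Lemmas 1 and S5, there is $k_1$ with

$$R<\rho_{k_1}\le C_R,\qquad\gamma(\bar u_{k_1})>\gamma_c-\eta/3,\qquad E_{k_1}\le1,\qquad t_{k_1}\le C_R.$$

Set $s_{k_1}=1$. We show by induction that (S8) holds for all $k\ge k_1$.

Suppose that it holds through iteration $k$. Lemmas S3 and S2(a) give $\rho_{k+1}\ge\rho_k$ and $\gamma(\bar u_{k+1})\ge\gamma_c-2\eta/3$.

For DETSGRAD, (S9) gives $\|\mathbf g(k)\|\le C$. For small $\alpha_0/\beta_0$, inequality (S12) then preserves $E_k\le1$. Hence

$$\Delta_{k+1}\le1/\rho_{k+1}.\tag{S16}$$

For the variant, (S14) and (S9) give

$$\Delta_{k+1}\le(1-c)\Delta_k+C(\sigma_k+1/\rho_k).\tag{S17}$$

In both cases $\Delta_{k+1}\le\varepsilon$, which closes the induction.

*Step 2: growth of the norm.* By (S9), $\rho_T\ge c(t_T-t_{k_1})e^{-C\rho_T^L}$. Also, for a small constant $c'$, the quantity $\exp(c'\rho_k^L)$ increases by at most $C\alpha_k$ per iteration. Thus $\rho_k^L$ is of order $\log t_k$ for large $k$. With the first bound in (S9), this gives $s_k\to\infty$ and

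$$\rho_k\ge Re^{c(s_k-1)},\qquad s_k\le C_R\Lambda_k\qquad(k\ge k_1).\tag{S18}$$

*Step 3: the loss.* Let $\gamma_-=\liminf_k\gamma(\bar u_k)$. Suppose that, for a small $\zeta>0$, both $\Delta_k$ and $|\gamma(\bar u_k)-\gamma_-|$ are eventually at most $\zeta$. Every block of $2m$ iterations uses a pair of minimal margin. By (S11) and (S9), for large $T$,

$$\rho_T\ge c\,t_T\exp\big(-(\gamma_-+C\zeta)\rho_T^L\big).$$

Hence $\rho_T^L\ge(1-o(1))\log t_T/(\gamma_-+C\zeta)$. For large $T$ we obtain

$$f(w_i(T))\le C\exp\big(-(\gamma_--C\zeta)\rho_T^L\big)\le t_T^{-1+C\zeta}.\tag{S19}$$

*Step 4: convergence of the direction.* Take $K$ from Lemma S2. For large $R$, (S18) gives $\rho_k^{-1/2}\le\varepsilon s_k^{-K}$. We claim that also $\Delta_k\le\varepsilon s_k^{-K}$.

For DETSGRAD this follows from (S16). For the variant, (S18) gives $\sigma_k\le C_R\bar\sigma s_k^{-K}$. For large $R$ and then small $\bar\sigma$, the last term of (S17) is at most $(c/2)\varepsilon s_k^{-K}$. Since $\omega_k$ is small, $s_{k+1}^{-K}\ge(1-c/2)s_k^{-K}$. The claim follows by induction.

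By Lemma S3, $u$ is a $C\varepsilon j^{-K}$-curve on $[j,\infty)$ for every $j\ge1$. Lemma S2(c) gives a limit $z$. Step 1 gives $\gamma(z)\ge\gamma_c-\eta>0$, and Lemma S2(b) applied to tails gives $z\in\mathcal K$. Since $\Delta_k\to0$, every $u_i(k)$ tends to $z$. Step 3 now applies with arbitrarily small $\zeta$, which proves the loss bound.

Finally, suppose that all solutions of (2) converge in direction to the local maximizer $z^*$. In Step 1, we add the open condition $\|\bar u_{k_1}-z^*\|<\varepsilon$ when applying Lemma S5. The last part of Lemma S2(c) then gives $\|z-z^*\|\le\eta$. ∎

## S3. Proof of Theorem 2

Steps 1–3 of Section S2 apply. The curve $u$ is a $C\varepsilon$-curve, and $\|u_i(k)-\bar u_k\|\le2\varepsilon$ for $k\ge k_1$. For small $\varepsilon$, part (b) follows from Step 1, Lemma S2(a)–(b) and (S19).

Inequality (S17) gives $\limsup_k\Delta_k\le C\lim_k\sigma_k$. If $\sigma_k\to0$, we can apply the same lemmas to tails with arbitrarily small tolerance. This proves (c).

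It remains to count the events. Put $\chi_k=1$ for $k<k_1$ and $\chi_k=1/\rho_k$ for $k\ge k_1$. This sequence is non-increasing. By Lemma S5, (S9) and (S18),

$$\sum_{k<T}\chi_k\alpha_k\|\mathbf g(k)\|\le C_R\Lambda_T.$$

Multiplying (S13) by $\chi_k$ and summing gives

$$c\sum_{k<T}\chi_kA_k\le E_0+C_R\Lambda_T.$$

At a mixing step $k<T$, Lemma S4 gives $\chi_kA_k\ge c\sigma_T$. Hence $M(T)\le C_R\Lambda_T/\sigma_T$.

We also have $\|\mathbf r(k)\|\le CA_k$ and $(1+\|w_i(k)\|)^{-1}\le2\chi_k$. The two sums above therefore imply

$$\sum_{k<T}\frac{\|w_i(k+1)-w_i(k)\|}{1+\|w_i(k)\|}\le C_R\Lambda_T.\tag{S20}$$

Let $k<k'<T$ be consecutive broadcast times of agent $i$. Then $\|w_i(k')-w_i(k)\|>\sigma_T(1+\|w_i(k)\|)$, while $1+\|w_i(l)\|\le2(1+\|w_i(k)\|)$ for $k\le l<k'$. These iterations contribute at least $\sigma_T/2$ to (S20). Summing over the agents gives $N(T)\le C_R\Lambda_T/\sigma_T$. ∎

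## S4. Proof of Theorem 4

Let $W_y$ be the row of $W$ for class $y$. For a sample of class $y$, the negative gradient of the loss with respect to $W_y$ is a positive multiple of $\phi$. With respect to any other row, it is a negative multiple of $\phi$.

Call $[k,k']$ *silent* if none of the iterations $k,\dots,k'-1$ is a mixing step. On a silent interval, at an agent holding class $y$, the row $W_y$ is entrywise non-decreasing and all other rows are entrywise non-increasing.

By homogeneity, $\|\phi(x_a;\theta)\|\le C\|w\|^{L-1}$. We discard finitely many iterations, so that the asymptotic hypotheses hold throughout.

(a) Let agent $i$ hold class $y$, and take a sample $x$ of a class $y'\ne y$. On a silent interval, the monotonicity above and $\phi\ge0$ give, for this agent's parameters,

$$\begin{aligned}\gamma_0\|w_i(k')\|^L&\le\big\langle(W_{y'}-W_y)(k'),\phi(x;\theta(k'))\big\rangle\\&\le\big\langle(W_{y'}-W_y)(k),\phi(x;\theta(k'))\big\rangle\le C\|w_i(k)\|\,\|w_i(k')\|^{L-1}.\end{aligned}$$

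So $\|\mathbf w\|$ grows by at most a constant factor over a silent interval of any length. The same is true at a mixing step, because mixing does not increase the norm and the gradients tend to zero. Therefore

$$H_T:=\max_{k\le T}\|\mathbf w(k)\|=O\big(C^{M(T)}\big).$$

By (1), each iteration without mixing increases $\|w_1\|$ by at least $c\alpha_ke^{-CH_T^L}$. There are at most $M(T)+1$ maximal silent intervals, so

$$c\big(t_T-M(T)-O(1)\big)e^{-CH_T^L}\le(M(T)+1)H_T.$$

Taking logarithms twice gives $\Lambda_T\le CM(T)+O(1)$, which proves (a).

(b) For small $\sigma$, Lemma S3 applies with margin level $\gamma_0/2$. As in Step 2 of Section S2, $\log\rho_T\ge c\Lambda_T$ for large $T$, and $\omega_k\to0$.

Let $\bar W$ be the last layer of $\bar w$. The margin bound gives $\tfrac12\gamma_0\rho_k^L\le C\|\bar W(k)\|\rho_k^{L-1}$, so $\|\bar W(k)\|\ge c\rho_k$.

Fix a silent interval $[k,k']$ and a class $y$. Comparison with an agent holding $y$ shows that $\bar W_y(k')-\bar W_y(k)$ is within $2\sigma\rho_{k'}$ of a non-negative vector. Comparison with an agent holding another class shows that it is within the same distance of a non-positive vector. Its norm is therefore at most $4\sigma\rho_{k'}$. Summing over the classes,

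$$\|\bar W(k')-\bar W(k)\|\le C\sigma\|\bar W(k')\|.$$

Thus $\log\|\bar W\|$ increases by at most $C\sigma$ over each silent interval. By (S7), it increases by at most $C\omega_k\le\sigma$ at each sufficiently late mixing step. Consequently, for large $T$,

$$c\Lambda_T\le\log\|\bar W(T)\|\le C\sigma M(T)+O(1),$$

which proves (b). ∎
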